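\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[english]{babel}
\usepackage[top=3cm, bottom=3cm, left=2.3cm, right=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\bfR{{\mathbb R}}
\def\pp{{\mathbf P}}
\def\ee{{\mathbf E}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\def\eqd{\,\stackrel{\mbox{\tiny def}}{=}\,}
\begin{document}
\title{On the Sufficiency of Smooth Fit for American Options\\
in Scale-Invariant and Monotone Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{abstract}
We consider the American put in an arbitrary scale-invariant strong Markov model with
positive discount rate, allowing for stochastic volatility, jumps and finite maturity.
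Take any set of in-the-money states which contains its entry points and permits exercise
at every value of the volatility factor. We prove that this set is optimal if its expected
payoff is uniformly Lipschitz in the price and satisfies smooth fit. Neither the shape of the
set nor any variational inequality has to be checked. In particular, the perpetual
free-boundary problem for Markov modulated geometric Brownian motion has exactly one solution,
for any number of regimes and any drifts. In a class of monotone models including local
volatility, a rule which exercises at small prices, and whose Lipschitz payoff misses smooth
fit by $\delta$, loses at most $2\delta$ times the strike.

We then consider continuous gain functions of the log-price which vanish on a half-line,
have a positive continuous derivative elsewhere, and grow at most exponentially.
Smooth fit, together with a Lipschitz bound, characterises optimal finite thresholds in all
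scale-invariant models with finite value if and only if the derivative of the gain is log-concave.
Finally, we show that smooth fit need not be sufficient, even for the put,
when the volatility reacts to hitting times of the price.
\end{abstract}
\noindent
{\large KEY WORDS}\hspace{0.4cm}
optimal stopping, smooth fit, regime switching, Markov additive process, American option

\vspace{10pt}
\noindent
{\it Mathematics Subject Classification (2020)}:
Primary 60G40; Secondary 60J25, 91G20, 35R35

\section{Introduction and Results}\label{results}
This paper asks when a stopping rule found by smooth fit is automatically optimal.

The usual way of solving an American option problem has three steps:
\begin{itemize}
\item guess the shape of the exercise region;
\item locate its boundary by requiring that the expected payoff meets the gain function
with matching derivative;
\item verify that the resulting candidate dominates the gain, and that it gives
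a supermartingale after discounting.
\end{itemize}
The last step becomes difficult as soon as the model has jumps or several regimes.
Suppose that a Markov chain with rates $q_{ij}$ selects trend $\mu_i$, volatility $\sigma_i$
and discount rate $\alpha_i$, and that $f_i(s)$ is a candidate for the value of a put with strike $K$.
The supermartingale property requires
\begin{equation}\label{drift}
-\alpha_iK+(\alpha_i-\mu_i)s+\sum_{j\ne i}q_{ij}\,[f_j(s)-(K-s)]\,\le\,0
\end{equation}
throughout the exercise region of regime $i$. This inequality involves the candidate in all
other regimes, and the candidate is known only through a system of non-linear equations.

In their study of interactive volatility, that is, volatility which reacts to hitting times
of the price, Assing/Zhang, \cite[Remarks 1.7 and A.1]{AZ}, drew attention to this difficulty.
They observed that uniqueness for the smooth-fit equations had not been established in
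the basic papers \cite{GZ,JR} on regime switching puts. They proved it by calculation for one
regime followed by an absorbing state. They also gave a convex gain function for which
it fails, \cite[Example A.4]{AZ}. This leaves two questions: in which models does smooth fit
single out the optimal rule, and for which gain functions?

We work with a price $S$ and a factor $Y$, the latter taking values in a Polish space $E$.
The pair $(S,Y)$ is a strong Markov process with Borel transition function and c\`adl\`ag
paths in $(0,\infty)\times E$, given on a family of probability spaces
$(\Omega,{\cal F},\pp_{s,y})$ with the usual right-continuous augmented filtration.
The discount rate is a Borel function $\alpha:E\to(0,\infty)$ such that
$R_t=\int_0^t\alpha(Y_r)\,\dd r$ is finite for finite $t$.
Stopping times may be infinite, and all discounted quantities, including $e^{-R_t}$ itself,
are set to zero at $t=\infty$. The value of the put is
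\[
V(s,y)\eqd\sup_\tau\,\ee_{s,y}[e^{-R_\tau}(K-S_\tau)^+].
\]

Each of the following conditions is a way of saying that the volatility is not interactive.
\begin{itemize}
\item[(H)] The model is {\it scale-invariant}: for all $k>0$, the law of $(kS,Y)$
under $\pp_{s,y}$ is the law of $(S,Y)$ under $\pp_{ks,y}$.
\item[(M)] The model is {\it monotone}: for each $y$, a single filtered probability space
carries a process $Y$ and a jointly measurable family $S^s,\,s>0$, such that $(S^s,Y)$
realises $\pp_{s,y}$ and is strong Markov for the common filtration, and
\begin{itemize}
\item[(m1)] $e^{-R}(S^{s'}-S^s)$ is a non-negative supermartingale, for $s<s'$;
\item[(m2)] for each $s$ and each stopping time $\tau$, the variables
$e^{-R_\tau}(S^{s'}_\tau-S^s_\tau)/(s'-s)$, $s'\ne s$, are uniformly integrable;
\item[(m3)] $\ee[\sup_t e^{-R_t}(K-S^s_t)^+]\to0$ as $s\to\infty$.
\end{itemize}
\end{itemize}

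\begin{remark}\rm\label{models}
\begin{itemize}
\item[(i)] A finite maturity $T$ is modelled by making the clock a component of $Y$
and freezing $(S,Y)$ when the clock reaches $T$.
\item[(ii)] Condition (H) says that $(\log S,Y)$ is a Markov additive process. It covers
regime switching L\'evy models, the models of Heston and Bates with any correlation,
and positive stochastic interest rates. It also covers baskets of such assets, with $S$ the
value of the basket and its composition included in $Y$. There is no restriction on the
drift, so the measure need not be a pricing measure.
\item[(iii)] Condition (M) follows from (H) if $e^{-R}S$ is a supermartingale and $R_t\to\infty$.
It also holds at finite maturity for local volatility models
\[
\dd S_t=(\alpha-q)(Y_t)\,S_t\,\dd t+a(S_t,Y_t)\,\dd B_t .
\]
Here $Y$ is autonomous but may be correlated with $B$, the yield $q\ge0$ is bounded,
$a(0,y)=0$, and $a$ is Lipschitz in $s$ uniformly in $y$. Indeed, both $e^{-R}S^s/s$ and
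$e^{-R}(S^{s'}-S^s)/(s'-s)$ are then products of $\exp(-\int_0^\cdot q(Y_r)\dd r)$
and the stochastic exponential of a Brownian integral with uniformly bounded integrand.
\end{itemize}
\end{remark}

For a Borel set $D$ of states, let $\tau_D=\inf\{t\ge0:(S_t,Y_t)\in D\}$.
We say that $D$ {\it contains its entry points} if, from every starting point,
the state at time $\tau_D$ belongs to $D$ a.s.\ on $\{\tau_D<\infty\}$.
Closed sets have this property. An {\it exercise set} is a Borel set
$D\subseteq(0,K)\times E$ which contains its entry points. Its sections are
$D_y=\{s:(s,y)\in D\}$, and we put
\[
v_D(s,y)\eqd\ee_{s,y}[e^{-R_{\tau_D}}(K-S_{\tau_D})],
\qquad
u(s,y)\eqd v_D(s,y)-(K-s).
\]
Thus $u$ vanishes on $D$. We shall require that, for some constant $C$,
\begin{equation}\label{lip}
|u(s',y)|\,\le\,C\,|s'-s|,\quad\mbox{for all $(s,y)\in D$ and $s'>0$}.
\end{equation}
This holds if $v_D$ is Lipschitz in $s$ uniformly in $y$. It excludes no optimal set,
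since $V(\cdot,y)$ is $1$-Lipschitz, by convexity under (H) and by (m1) under (M).
The {\it residual} of $D$ is
\[
\delta(D)\eqd\sup_{(s,y)\in D}\;\limsup_{s'\to s}\,\frac{|u(s',y)|}{|s'-s|}.
\]
So $\delta(D)=0$ is the smooth fit condition: $\partial_sv_D=-1$ at each point of $D$.

Our first result is the following.
\begin{theorem}\label{put}
Let $D$ be an exercise set satisfying (\ref{lip}).
\begin{itemize}
\item[(i)] Assume (H). If $\delta(D)=0$ and no section $D_y$ is empty, then $v_D=V$.
Moreover, each $D_y$ is an interval with end points $0$ and $\sup\{s:V(s,y)=K-s\}$.
\item[(ii)] Assume (M). If every section $D_y$ contains arbitrarily small prices, then
\[
0\,\le\,V-v_D\,\le\,2K\,\delta(D).
\]
\end{itemize}
\end{theorem}

We turn to the second question. Assume (H), and let $X=\log(K/S)$ for put-like contracts,
or $X=\log(S/K)$ for call-like ones. We now use $(x,y)$ as the state.
A {\it gain} is a continuous function $g$ on $\bfR$ of at most exponential growth
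which vanishes on $(-\infty,0]$ and is $C^1$ with $g'>0$ on $(0,\infty)$.
A scale-invariant model is {\it admissible} for $g$ if
\[
V_g(x,y)\eqd\sup_\tau\,\ee_{x,y}[e^{-R_\tau}g(X_\tau)]
\]
is finite everywhere.

A {\it boundary} is a Borel function $b:E\to[0,\infty]$ such that $\{(x,y):x\ge b(y)\}$
contains its entry points, as it does if $b$ is lower semi-continuous.
Let $v_b$ be the expected discounted gain from stopping on first entry into this set.
Call $y$ {\it regular} if $b(y)<\infty$ and $\inf\{t\ge0:X_t>b(Y_t)\}=0$ a.s.\ when starting
from $(b(y),y)$. We say that $b$ {\it fits} if
\begin{itemize}
\item[(f1)] for some constant $C$, whenever $b(y)<\infty$ and $0<h\le1$,
\[
|v_b(b(y)-h,y)-g(b(y)-h)|\,\le\,C\,[1+g(b(y))]\,h;
\]
\item[(f2)] for each regular $y$, we have $b(y)>0$ and
$v_b(b(y)-h,y)-g(b(y)-h)=o(h)$ as $h\downarrow0$;
\item[(f3)] $v_b(\cdot,y)\ge g$ for those $y$, if any, at which $b(y)=\infty$.
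\end{itemize}
Condition (f1) is a Lipschitz bound at the boundary, (f2) is smooth fit,
and (f3) is void for finite $b$.

\begin{theorem}\label{gains}
For a gain $g$, the following statements are equivalent.
\begin{itemize}
\item[(a)] The function $\log g'$ is concave on $(0,\infty)$.
\item[(b)] In every admissible model, each set $\{x>0:V_g(x,y)=g(x)\}$ is empty
or an interval unbounded above.
\item[(c)] In every admissible model, a boundary $b$ satisfies $v_b=V_g$ if and only if it fits.
\item[(d)] In every admissible model, at most one boundary fits.
\end{itemize}
If (a) fails, then (b), (c) and (d) all fail in one model with two states, in which
$X$ is a Brownian motion with drift frozen at an independent exponential time.
\end{theorem}

\begin{remark}\rm\label{literature}
\begin{itemize}
\item[(i)] Theorem \ref{put}(i) settles the uniqueness question of \cite{AZ} for any number
of regimes and any drifts; see Corollary \ref{regimes}. The closest earlier statement we know
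is by Jiang/Pistorius, \cite{JP}. They treat the perpetual put under a pricing measure, with
finitely many regimes and phase-type jumps. At the end of the proof of their Theorem 1 they
state, without details, that a martingale argument makes every solution of the smooth-fit
equations optimal. Theorem \ref{put}(i) proves such a statement for general factors, jumps
and horizons, and for sets of arbitrary shape.
\item[(ii)] Brekke/{\O}ksendal, \cite{BO}, proved sufficiency of smooth fit for diffusions
under additional conditions, including a sign condition on the generator applied to the gain.
Peskir, \cite{Pe}, proved uniqueness for the integral equation of the Black--Scholes put,
and his method has been carried over to other diffusion models, see for instance \cite{CDP}.
It uses that the drift inside a candidate exercise region is known in advance, which is
not so in (\ref{drift}). For jump diffusions, Pham, \cite{Ph}, has a uniqueness result
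under additional conditions. Our proofs of sufficiency use no generator, no It\^o formula
and no regularity of the boundary.
\item[(iii)] For L\'evy processes the counterpart of (a)$\Leftrightarrow$(b) is known.
By Hsiau/Lin/Yao, \cite{HLY}, and Lin/Yao, \cite{LY}, the relevant condition there is
log-concavity of $g$ itself. Theorem \ref{gains} shows that one extra state moves the
condition from $g$ to $g'$, and that no factor process, however complicated, requires more.
For example, the Novikov--Shiryaev gains $(x^+)^\nu$, \cite{NS}, have one-sided solutions
for L\'evy processes for all $\nu>0$, but satisfy (a)--(d) exactly when $\nu\ge1$.
The payoffs $((K-s)^+)^\nu$ and $((s-K)^+)^\nu$ also satisfy (a)--(d) exactly when $\nu\ge1$.
\item[(iv)] Several ideas in the proofs are borrowed. Treating the puts of all strikes
together goes back to Bank/F\"ollmer, \cite{BF}, and is related to the expected supremum
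representations of \cite{CST}. The link between smooth fit and envelope formulae appears in
\cite{MS}; we apply it to rules which are not known to be optimal. Condition (a) is monotone
absolute risk aversion in the sense of Pratt, \cite{Pr}, and (a)$\Rightarrow$(b) is a form of
the principle that more risk averse agents stop earlier, cf.\ \cite{Na}. The role of regular
points was identified by Alili/Kyprianou, \cite{AK}, and our proof that an optimal boundary
fits is the classical one, cf.\ \cite[Section 9]{PS}.
\end{itemize}
\end{remark}

\section{Proofs}
Both theorems are proved by embedding the given rule in a one-parameter family of rules.
Smooth fit implies that, when the payoff is differentiated along the family,
the movement of the exercise set contributes nothing. For the put under (H), the derivative
with respect to the strike is then an expected discount factor at an entry time. Such a function
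lies between zero and one and gives a supermartingale, whatever set is being entered.
Integrating over the strike yields both inequalities of the verification step.

\subsection{Proof of Theorem \ref{put}}
Write $\delta=\delta(D)$. As $0\le v_D\le V\le K$, we may assume $\delta<1$.

Under (H), fix $(s,y)$, work under $\pp_{s,y}$, and define, for $\theta\in I=(0,\infty)$,
\[
Z^\theta_t=KS_t/\theta,\qquad
G^\theta_t=e^{-R_t}(\theta-S_t),\qquad
M^\theta_t=\frac{\theta}{K}\,e^{-R_t}v_D(Z^\theta_t,Y_t).
\]
Under (M), fix $y$ and define, for $\theta\in I=(-\infty,0)$,
\[
Z^\theta_t=S^{-\theta}_t,\qquad
G^\theta_t=e^{-R_t}(K-Z^\theta_t),\qquad
M^\theta_t=e^{-R_t}v_D(Z^\theta_t,Y_t).
\]
In both cases $(Z^\theta,Y)$ is a realisation of our Markov process.
For a stopping time $\sigma$, put
\[
\tau^\theta(\sigma)\eqd\inf\{t\ge\sigma:(Z^\theta_t,Y_t)\in D\},
\qquad
m_\sigma(\theta)\eqd\ee[M^\theta_\sigma].
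\]
Both families have the following properties.
\begin{itemize}
\item[(p1)] For $\theta<\theta'$, the process $G^{\theta'}-G^\theta$ is a non-negative
right-continuous supermartingale starting from $\theta'-\theta$.
\item[(p2)] We have $m_\sigma(\theta)=\ee[G^\theta_{\tau^\theta(\sigma)}]$,
and $m_\sigma(\theta)\to0$ as $\theta\downarrow\inf I$.
\item[(p3)] With $\tau=\tau^\theta(\sigma)$, we have $M^\theta_\tau=G^\theta_\tau$, and
\[
e_\sigma(\theta,\theta')\eqd
\ee\left[\left(|M^{\theta'}_\tau-G^{\theta'}_\tau|
-\delta\,|G^{\theta'}_\tau-G^\theta_\tau|\right)^+\right]
\]
is at most $C|\theta'-\theta|$. For fixed $\theta$, it is $o(|\theta'-\theta|)$
as $\theta'\to\theta$.
\end{itemize}
Property (p1) is clear under (H), and is (m1) under (M). The identity in (p2) is the strong
Markov property, and the limit follows from $0\le M^\theta\le\theta$ under (H),
and from (m3) under (M).

For (p3), note that $(Z^\theta_\tau,Y_\tau)\in D$ on $\{\tau<\infty\}$, which gives
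$M^\theta_\tau=G^\theta_\tau$. On this event,
\[
|M^{\theta'}_\tau-G^{\theta'}_\tau|\,\le\,Q\,|G^{\theta'}_\tau-G^\theta_\tau|,
\quad\mbox{where}\quad
Q=\frac{|u(Z^{\theta'}_\tau,Y_\tau)|}{|Z^{\theta'}_\tau-Z^\theta_\tau|}\,\le\,C
\]
and $0/0=0$. Under (M) the first inequality is an equality. Under (H) it follows from
\[
\frac{\theta'}{K}\,|Z^{\theta'}_\tau-Z^\theta_\tau|
=\frac{Z^\theta_\tau}{K}\,|\theta'-\theta|\le|\theta'-\theta|.
\]
By (p1), $\ee|G^{\theta'}_\tau-G^\theta_\tau|\le|\theta'-\theta|$, which gives the bound on $e_\sigma$.
As $\theta'\to\theta$, we have $Z^{\theta'}_\tau\to Z^\theta_\tau$ in probability on
$\{\tau<\infty\}$, so that $(Q-\delta)^+\to0$ in probability there. The variables
$|G^{\theta'}_\tau-G^\theta_\tau|/|\theta'-\theta|$ are bounded under (H) and uniformly
integrable under (M). This proves (p3).

\begin{lemma}\label{family}
For every stopping time $\sigma$ and all $\theta_0<\theta_1$ in $I$,
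\begin{align}
m_\sigma(\theta_1)-m_\sigma(\theta_0)
&\,\le\,(1+\delta)\,\ee[G^{\theta_1}_\sigma-G^{\theta_0}_\sigma],\label{slope}\\
(1-\delta)\,[m_\sigma(\theta_1)-m_\sigma(\theta_0)]
&\,\le\,(1+\delta)\,[m_0(\theta_1)-m_0(\theta_0)].\label{super}
\end{align}
\end{lemma}
\begin{proof}
For $\theta\in[\theta_0,\theta_1]$ and small $\eps>0$, put
\[
\rho=\tau^\theta(\sigma)\wedge\tau^{\theta+\eps}(\sigma),\qquad
a_\sigma=\ee[G^{\theta+\eps}_\rho-G^\theta_\rho],\qquad
r_\sigma=e_\sigma(\theta,\theta+\eps)+e_\sigma(\theta+\eps,\theta).
\]
Neither rule stops during $[\sigma,\rho)$. So, by (p2), the functions $m_\sigma$ and $m_\rho$
agree at $\theta$ and at $\theta+\eps$, that is,
\[
m_\sigma(\theta+\eps)-m_\sigma(\theta)=\ee[M^{\theta+\eps}_\rho-M^\theta_\rho].
\]
The difference $(M^{\theta+\eps}_\rho-M^\theta_\rho)-(G^{\theta+\eps}_\rho-G^\theta_\rho)$
equals $M^{\theta+\eps}_\rho-G^{\theta+\eps}_\rho$ if $\rho=\tau^\theta(\sigma)$,
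and $G^\theta_\rho-M^\theta_\rho$ if $\rho=\tau^{\theta+\eps}(\sigma)$. Therefore
\begin{equation}\label{increment}
(1-\delta)a_\sigma-r_\sigma\,\le\,m_\sigma(\theta+\eps)-m_\sigma(\theta)
\,\le\,(1+\delta)a_\sigma+r_\sigma.
\end{equation}
Now $\rho\ge\sigma$, and $\rho$ increases with $\sigma$. Optional sampling in (p1) thus gives
\[
0\le a_\sigma\le a_0\le\eps
\qquad\mbox{and}\qquad
a_\sigma\le\ee[G^{\theta+\eps}_\sigma-G^\theta_\sigma].
\]
In particular $m_\sigma$ is Lipschitz, as is $\theta\mapsto\ee[G^\theta_\sigma-G^{\theta_0}_\sigma]$.
Using (\ref{increment}) for both $\sigma$ and $0$, we see that (\ref{slope}) and (\ref{super})
hold for the pair $(\theta,\theta+\eps)$ up to an additive error of at most $2(r_\sigma+r_0)$.

Divide these two inequalities by $\eps$ and integrate\footnote{The function $v_D$ is universally
measurable. By the measurable projection theorem, $\tau^\theta(\sigma)$ is measurable in
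$(\theta,\omega)$ for the completed product of Lebesgue measure and $\pp$.
Hence $e_\sigma(\theta,\theta\pm\eps)$ is Lebesgue measurable in $\theta$.}
over $\theta\in[\theta_0,\theta_1]$. For a continuous function $f$, the integral of
$[f(\theta+\eps)-f(\theta)]/\eps$ tends to $f(\theta_1)-f(\theta_0)$ as $\eps\downarrow0$.
As for the error,
\[
\int_{\theta_0}^{\theta_1}\frac{r_\sigma}{\eps}\,\dd\theta
=\int_{\theta_0}^{\theta_1}\frac{e_\sigma(\theta,\theta+\eps)}{\eps}\,\dd\theta
+\int_{\theta_0+\eps}^{\theta_1+\eps}\frac{e_\sigma(\theta,\theta-\eps)}{\eps}\,\dd\theta
\]
tends to zero by (p3) and bounded convergence. The same applies to $r_0$.
\end{proof}

In (\ref{super}), let $\theta_0\downarrow\inf I$, and take $\theta_1=K$ under (H),
or $\theta_1=-s$ under (M). For every state $(s,y)$ and every stopping time $\sigma$, we obtain
\begin{equation}\label{excessive}
(1-\delta)\,\ee_{s,y}[e^{-R_\sigma}v_D(S_\sigma,Y_\sigma)]\,\le\,(1+\delta)\,v_D(s,y).
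\end{equation}

\subsubsection{Proof of Theorem \ref{put} (i)}
Here $\delta=0$. With $z=Ks/\theta$, we have
\begin{equation}\label{ray}
m_0(\theta)-(\theta-s)=s\,\frac{u(z,y)}{z}.
\end{equation}
By (\ref{slope}), the left-hand side is non-increasing in $\theta$. Hence
\begin{equation}\label{monotone}
z\mapsto u(z,y)/z\quad\mbox{is non-decreasing on $(0,\infty)$}.
\end{equation}

The shape of $D$ comes from the following claim:
\begin{equation}\label{claim}
\mbox{if $u(s,y)=0$ and $\partial_su(s,y)=0$, then $(0,s)\subseteq D_y$.}
\end{equation}
To prove it, start the process at such a point, so that $m_0'(K)=1$ by (\ref{ray}).
Choose $k>K$ and $\sigma=\tau^k(0)$. The function $m_0-m_\sigma$ is non-decreasing by (\ref{super}).
By (p2), it vanishes both at $0+$ and at $k$, and hence on all of $(0,k]$.
Now (\ref{slope}) gives
\[
1=m_0'(K)=m_\sigma'(K)\le\ee_{s,y}[e^{-R_\sigma}].
\]
Since $\alpha>0$, this forces $\sigma=0$ a.s. As $D$ contains its entry points,
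$(Ks/k,y)\in D$, and (\ref{claim}) follows.

The claim applies at every point of $D$. So the non-empty set $D_y$ is an interval
with end points $0$ and some $s^*(y)\in(0,K]$. Since $u(\cdot,y)$ vanishes on this interval,
(\ref{monotone}) shows that $u\ge0$ everywhere. Thus $v_D\ge(K-s)^+$,
and (\ref{excessive}) gives $v_D\ge V$, that is, $v_D=V$.

Finally, suppose that $u(z,y)=0$ for some $z>s^*(y)$. Then $u(\cdot,y)$ vanishes on $(0,z]$
by (\ref{monotone}), and (\ref{claim}) gives the contradiction $(0,z)\subseteq D_y$.
Hence $s^*(y)=\sup\{s:V(s,y)=K-s\}$.\qed

\subsubsection{Proof of Theorem \ref{put} (ii)}
For $s'<s$, inequality (\ref{slope}) with $\sigma=0$ reads
$v_D(s',y)-v_D(s,y)\le(1+\delta)(s-s')$.
Letting $s'\downarrow0$ within $D_y$ gives $v_D(s,y)\ge K-(1+\delta)s$.
Since $v_D\ge0$, it follows that
\[
(1+\delta)(K-s)^+\le v_D(s,y)+\delta K
\]
at every state. Together with (\ref{excessive}), this yields
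\[
(1-\delta)\,\ee_{s,y}[e^{-R_\sigma}(K-S_\sigma)^+]\,\le\,v_D(s,y)+\delta K
\]
for every $\sigma$. Hence $V-v_D\le\delta V+\delta K\le2K\delta$.\qed

\subsection{Proof of Theorem \ref{gains}: (a) implies (b), (c) and (d)}
Assume (a) and fix an admissible model. Let $\bar g=\sup g\in(0,\infty]$, and let
$g^{-1}:[0,\bar g)\to[0,\infty)$ be the inverse of $g$ on $[0,\infty)$. For $h>0$, introduce
\[
\phi_h(w)\eqd g(g^{-1}(w)+h),\qquad \psi(w)\eqd g'(g^{-1}(w)).
\]
At $w=g(z)>0$ we have $\phi_h'(w)=g'(z+h)/g'(z)$, which is non-increasing in $z$ by (a).
So $\phi_h$ is increasing and concave on $[0,\bar g)$, with $\phi_h(0)=g(h)>0$.
Furthermore, $g(z+h)\le\phi_h(g(z))$ for all real $z$, with equality for $z\ge0$.

The function $\psi(w)=\lim_{h\downarrow0}(\phi_h(w)-w)/h$ is positive and concave on
$(0,\bar g)$. It therefore has a finite limit $\psi(0)\ge0$ at zero and grows at most linearly.
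Consequently, for some constant $C_0$,
\begin{equation}\label{growth}
0\le g(z)-g(z-h)\le C_0\,[1+g(z)]\,h,\quad\mbox{for all $z\in\bfR$ and $h\ge0$}.
\end{equation}
We use Jensen's inequality, and its conditional version, in the form
\begin{equation}\label{jensen}
\ee[\Lambda\,\phi(W)]+(1-\ee[\Lambda])\,\phi(0)\,\le\,\phi(\ee[\Lambda W]),
\end{equation}
where $\phi$ is $\phi_h$ or $\psi$, $0\le\Lambda\le1$, $0\le W<\bar g$, and $\ee[\Lambda W]<\infty$.

In the rest of this subsection $\ee$ stands for $\ee_{0,y}$,
so that the process started from $(x,y)$ is $(x+X,Y)$.

\subsubsection{Proof of (b)}
Suppose that $x>0$ and $V_g(x,y)=g(x)$. For any $h>0$ and any stopping time $\sigma$,
(\ref{jensen}) gives
\begin{equation}\label{strict}
\ee[e^{-R_\sigma}g(x+h+X_\sigma)]+(1-\ee[e^{-R_\sigma}])\,g(h)
\,\le\,\phi_h\big(\ee[e^{-R_\sigma}g(x+X_\sigma)]\big)\,\le\,g(x+h).
\end{equation}
Hence $V_g(x+h,y)=g(x+h)$.\qed

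\subsubsection{Proof of (c)}
Let $b$ be a boundary, write $v=v_b$, and put
\[
\tau^z\eqd\inf\{t\ge0:z+X_t\ge b(Y_t)\},\qquad
M^z_t\eqd e^{-R_t}\,v(z+X_t,Y_t).
\]
The times $\tau^z$ increase as $z$ decreases. By the strong Markov property,
$\ee[M^z_\rho]\le V_g(z,y)$ for every stopping time $\rho$, and
\begin{equation}\label{mart}
M^z_\rho=\ee[\,e^{-R_{\tau^z}}g(z+X_{\tau^z})\,|\,{\cal F}_\rho\,],
\quad\mbox{if $\rho\le\tau^z$}.
\end{equation}
As $h\downarrow0$, the times $\tau^{z-h}$ decrease to
$\tau^{z-}=\inf\{t\ge0:z+X_t>b(Y_t)\}$.
Call the level $z$ {\it good} if $\tau^{z-}=\tau^z$ a.s. Since $z\mapsto\ee[e^{-\tau^z}]$
is monotone, all but countably many levels are good, for each fixed $y$.

First, suppose that $b$ fits. Let $z$ be good, and write $\tau=\tau^z$ and $\xi=z+X_\tau$.
By the strong Markov property, a.s.\ on $\{\tau<\infty\}$, either $\xi>b(Y_\tau)$,
or $\xi=b(Y_\tau)$ and $Y_\tau$ is regular. Using (f2) in the second case, we get in both cases
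\begin{equation}\label{fit}
\xi>0\qquad\mbox{and}\qquad v(\xi-h,Y_\tau)=g(\xi-h)+o(h)\quad\mbox{as $h\downarrow0$}.
\end{equation}

\begin{lemma}\label{certainty}
If $b$ fits, then the certainty equivalent $c=g^{-1}\circ v$ satisfies
\[
0\le c(x+h,y)-c(x,y)\le h,\quad\mbox{for all $x,y$ and $h>0$}.
\]
In particular, $v(x+h,y)\le\phi_h(v(x,y))$ and $v(x,y)\ge g(x)$.
\end{lemma}
\begin{proof}
Fix $y$. For any level $z$, with $\tau$ and $\xi$ as above, (\ref{mart}) gives
\[
v(z,y)-v(z-h,y)=\ee\big[e^{-R_\tau}\big(g(\xi)-v(\xi-h,Y_\tau)\big)\big].
\]
For $h\le1$, by (f1) and (\ref{growth}), the modulus of the integrand is at most
$(C+C_0)\,h\,e^{-R_\tau}[1+g(\xi)]$. This bound has mean at most $(C+C_0)\,h\,[1+V_g(z,y)]$.
As $V_g(\cdot,y)$ is finite and non-decreasing, $v(\cdot,y)$ is locally Lipschitz.
At good levels, (\ref{fit}) and dominated convergence show that its left derivative is
$\ee[e^{-R_\tau}g'(\xi)]$. By (\ref{jensen}),
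\[
0\le\ee[e^{-R_\tau}g'(\xi)]=\ee[e^{-R_\tau}\psi(g(\xi))]\le\psi(v(z,y)).
\]
So $c(\cdot,y)$ is continuous and non-decreasing. Where it is positive, it is locally Lipschitz
with derivative $\partial_xv/\psi(v)\le1$ almost everywhere. This proves the first assertion,
and with it the inequality involving $\phi_h$.

If $b(y)<\infty$, then $c(x,y)=x$ for $x\ge b(y)$. Hence $c(x,y)\ge x$ for all $x$,
which gives $v(\cdot,y)\ge g$. If $b(y)=\infty$, this inequality is (f3).
\end{proof}

\begin{lemma}\label{delay}
Suppose that $b$ fits, and fix $(x,y)$ and a stopping time $\sigma$. Then the function
$F(z)=\ee[M^x_{\sigma\wedge\tau^z}]$ is non-decreasing on $(-\infty,x]$.
\end{lemma}
\begin{proof}
Let $z\le x$ and $0<\eps\le1$. Put $\tau=\tau^z$, $\xi=z+X_\tau$,
$\rho=\sigma\wedge\tau^{z-\eps}$ and $h=x-z+\eps$. On $\{\tau<\infty\}$, define
\[
\Delta_\eps\eqd c(\xi-\eps,Y_\tau)-(\xi-\eps).
\]
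Since $c(\xi,Y_\tau)=\xi$, Lemma \ref{certainty} gives $0\le\Delta_\eps\le\eps$.
If $z$ is good, then $\Delta_\eps=o(\eps)$ a.s., by (\ref{fit}) and because $g'(\xi)>0$.

The event $\{\sigma\le\tau\}$ contributes equally to $F(z)$ and $F(z-\eps)$.
On $\{\tau<\sigma\}$ we have $\tau\le\rho\le\tau^{z-\eps}$. There we apply
Lemma \ref{certainty}, and then (\ref{jensen}) and (\ref{mart}), to obtain
\begin{align*}
\ee[M^x_\rho\,|\,{\cal F}_\tau]
&\,\le\,\ee\big[e^{-R_\rho}\phi_h\big(v(z-\eps+X_\rho,Y_\rho)\big)\,\big|\,{\cal F}_\tau\big]\\
&\,\le\,e^{-R_\tau}\phi_h\big(v(\xi-\eps,Y_\tau)\big)
\,=\,e^{-R_\tau}g(x+X_\tau+\Delta_\eps).
\end{align*}
On the same event $M^x_\tau=e^{-R_\tau}g(x+X_\tau)$, because $x\ge z$. By (\ref{growth}),
\[
F(z-\eps)-F(z)\,\le\,C_0\,\ee\big[e^{-R_\tau}\Delta_\eps\,\big(1+g(x+1+X_\tau)\big)\big].
\]
The right-hand side is at most $C_1\eps$, where $C_1=C_0[1+V_g(x+1,y)]$.
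At good levels it is $o(\eps)$, by dominated convergence.
Thus $F(z)+C_1z$ is non-decreasing, with derivative at least $C_1$ almost everywhere.
The increments of a non-decreasing function dominate the integral of its derivative,
so $F$ is non-decreasing.
\end{proof}

By (\ref{mart}), $F(x)=v(x,y)$. Since $b\ge0$ and the paths of $X$ are locally bounded,
$\tau^z\to\infty$ as $z\to-\infty$. The two lemmas and Fatou's lemma give
\[
\ee[e^{-R_\sigma}g(x+X_\sigma)]\,\le\,\ee[M^x_\sigma]
\,\le\,\liminf_{z\to-\infty}F(z)\,\le\,v(x,y).
\]
As $\sigma$ was arbitrary, $v_b=V_g$.

Conversely, suppose that $v_b=V_g$. Then (f3) is clear. If $x=b(y)<\infty$, then
\begin{equation}\label{sandwich}
g(x-h)\le V_g(x-h,y)\le V_g(x,y)=g(x),
\end{equation}
so (f1) follows from (\ref{growth}). Now let $y$ be regular. If $x$ were zero, then $X$ would
become positive immediately. By right-continuity, it would be positive at some fixed rational
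time with positive probability, contradicting $V_g(0,y)=g(0)=0$. So $x>0$.
The time $\tau^{x-h}$ is optimal from $x-h$, and hence
\[
\frac{g(x)-V_g(x-h,y)}{h}\,\ge\,
\ee\left[e^{-R_{\tau^{x-h}}}\,
\frac{g(x+X_{\tau^{x-h}})-g(x-h+X_{\tau^{x-h}})}{h}\right].
\]
By regularity, $\tau^{x-h}\downarrow0$ a.s.\ as $h\downarrow0$. By Fatou's lemma, the lower limit
of the right-hand side is at least $g'(x)$. Together with (\ref{sandwich}), this gives (f2).\qed

\subsubsection{Proof of (d)}
Suppose that $b$ and $\tilde b$ both fit, and that $\tilde b(y)<b(y)$ for some $y$.
By (c), $v_b=v_{\tilde b}=V_g$. Choose $x$ and $h$ with $\tilde b(y)<x<x+h<b(y)$.
Then $V_g(\cdot,y)=g$ at both $x$ and $x+h$. Apply (\ref{strict}) to the time
$\sigma=\tau^{x+h}$ defined by $b$. The first term equals $v_b(x+h,y)=g(x+h)$,
so $\ee[e^{-R_\sigma}]=1$ and $\sigma=0$ a.s. Since the stopping set of $b$ contains its
entry points, we get the contradiction $x+h\ge b(y)$.\qed

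\subsection{Proof of Theorem \ref{gains}: necessity of (a)}
Suppose that $\log g'$ is not concave. Then there are $0<p_1<p_2<p_3$ and $\kappa\in\bfR$
such that $f(x)=e^{-\kappa x}g'(x)$ satisfies $f(p_2)<f(p_1)=f(p_3)$.

Take $E=\{0,1\}$. In state $1$, let $X$ have the generator
\[
L\varphi=\varphi''-\kappa\varphi'=e^{\kappa x}(e^{-\kappa x}\varphi')'.
\]
At rate $\lambda$ the factor jumps to the absorbing state $0$, in which $X$ is frozen.
The constant discount rate $\alpha$ and the rate $\lambda$ are chosen below.

We first touch $g$ from above at one point, and from below at a point further right.
Choose a strictly decreasing affine function $\ell_1$ with $\ell_1(p_1)<f(p_1)$ and
$\ell_1(p_2)>f(p_2)$. Choose a strictly increasing affine function $\ell_2$ with
$\ell_2(p_2)>f(p_2)$ and $\ell_2(p_3)<f(p_3)$. Let $\varphi_j$ be a primitive of
$e^{\kappa x}\ell_j(x)$, so that $L\varphi_1<0<L\varphi_2$.
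The signs of the derivatives at the end points show that $g-\varphi_1$ attains its maximum over
$[p_1,p_2]$ at an interior point $x_1$. Likewise, $g-\varphi_2$ attains its minimum over $[p_2,p_3]$
at an interior point $x_2$. Adding constants, we arrange that $\varphi_j(x_j)=g(x_j)$.
Fix $\alpha>0$ so small that $(L-\alpha)\varphi_2(x_2)>0$.

Next, we make these local bounds global. Choose $A>|\kappa|$ such that $g(x)=O(e^{A|x|})$, and put
\[
\chi_j(x)=\big(\cosh(A(x-x_j))-1\big)^2.
\]
This function vanishes to fourth order at $x_j$, is positive elsewhere, and grows like
$e^{2A|x|}$. So, for a large constant $N$, we have on all of $\bfR$
\[
\Psi_1\eqd\varphi_1+N\chi_1\,\ge\,g+\chi_1,
\qquad
\Psi_2\eqd\varphi_2-N\chi_2\,\le\,g-\chi_2.
\]
The function $L\Psi_1$ is negative near $x_1$ and is $O(\chi_1)$ at infinity.
The function $(\alpha-L)\Psi_2$ is negative near $x_2$ and is $O(\chi_2)$ at infinity.
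Hence, for all large $\lambda$,
\begin{equation}\label{barriers}
L\Psi_1<\lambda\chi_1\le\lambda(\Psi_1-g),
\qquad
(\alpha-L)\Psi_2<\lambda\chi_2\le\lambda(g-\Psi_2).
\end{equation}
Fix such a $\lambda$, so large that the roots $\beta$ and $-\gamma$ of
$z^2-\kappa z=\alpha+\lambda$ satisfy $\beta,\gamma>2A$.

Consider the process which equals $\Psi_1(X_t)$ before the freezing time and $g(X_t)$ from then on.
By It\^o's formula and (\ref{barriers}), it is a non-negative supermartingale, and it dominates $g(X)$.
So $V_g(\cdot,1)\le\Psi_1$, while $V_g(\cdot,0)=g$. Thus the model is admissible, and $V_g(x_1,1)=g(x_1)$.

Stopping at the freezing time yields $w=\lambda Ug\le V_g(\cdot,1)$, where
\[
U\varphi(x)=\frac{1}{\beta+\gamma}\int_0^\infty
\big[e^{-\beta r}\varphi(x+r)+e^{-\gamma r}\varphi(x-r)\big]\,\dd r
\]
is the resolvent $(\alpha+\lambda-L)^{-1}$. The function $w$ is positive, $C^1$,
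and $O(e^{A|x|})$. By (\ref{barriers}),
\[
\Psi_2=U(\alpha+\lambda-L)\Psi_2<\lambda Ug=w.
\]
In particular $g(x_2)<w(x_2)\le V_g(x_2,1)$. Since $0<x_1<x_2$, statement (b) fails.

Finally, for $a>0$, consider the boundary given by $b(1)=a$ and $b(0)=0$.
State $0$ is not regular, and $v_b(\cdot,0)=g$. Put $\Phi(x)=e^{-\beta x}[g(x)-w(x)]$.
For $x\le a$, the strong Markov property gives
$v_b(x,1)=w(x)+e^{-\beta(a-x)}[g(a)-w(a)]$, that is,
\[
v_b(x,1)-g(x)=e^{\beta x}\,[\Phi(a)-\Phi(x)].
\]
So $b$ fits whenever $\Phi'(a)=0$. We know that
\[
\Phi(0)<0,\qquad\Phi(x_1)\ge0,\qquad\Phi(x_2)<0,\qquad\lim_{x\to\infty}\Phi(x)=0.
\]
Hence $\Phi$ has a local maximum at some $a_1\in(0,x_2)$ with $\Phi(a_1)\ge0$,
and a local minimum at some $a_2\in(x_1,\infty)$ with $\Phi(a_2)<0$.
These give two different boundaries which fit, so (d) fails.
The second one has $v_b(a_2,1)=g(a_2)<w(a_2)\le V_g(a_2,1)$, so (c) fails as well.\qed

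\section{Applications and Discussion}
We first return to the perpetual put of \cite{GZ,JR}. Let $Y$ be a Markov chain on
$\{1,\dots,n\}$ with an arbitrary $Q$-matrix $(q_{ij})$, and let
\[
\dd S_t=\mu_{Y_t}S_t\,\dd t+\sigma_{Y_t}S_t\,\dd B_t,
\]
where $B$ is an independent Brownian motion, $\mu_i\in\bfR$, $\sigma_i>0$ and $\alpha_i>0$.
The free-boundary problem asks for thresholds $b_i\in(0,K)$ and bounded functions
$f_i\in C^1((0,\infty))\cap C^2((b_i,\infty))$ such that
\begin{equation}\label{fbp}
\begin{array}{rcll}
\frac12\sigma_i^2s^2f_i''+\mu_isf_i'-\alpha_if_i+\sum_jq_{ij}f_j&=&0,
&\mbox{for $s>b_i$},\\
\rule{0pt}{15pt}
f_i(s)&=&K-s,&\mbox{for $s\le b_i$}.
\end{array}
\end{equation}

\begin{corollary}\label{regimes}
Problem (\ref{fbp}) has exactly one solution, and this solution satisfies $f_i=V(\cdot,i)$.
\end{corollary}
\begin{proof}
Given a solution, let $D=\{(s,i):s\le b_i\}$. By It\^o's formula,
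$e^{-R}f_Y(S)$ stopped at $\tau_D$ is a bounded martingale, so $f_i=v_D(\cdot,i)$.
As $f_i$ is $C^1$, we have $\delta(D)=0$. The ratio $|u(s,i)|/(s-b_i)$ is continuous on
$(b_i,\infty)$ with finite limits at both ends, which gives (\ref{lip}).
Theorem \ref{put}(i) now identifies both $f_i$ and $b_i$.
Existence is standard, and is shown in the Appendix for completeness.
\end{proof}

In practice, (\ref{fbp}) is reduced to finitely many non-linear equations after guessing
the order of the thresholds. By Corollary \ref{regimes}, the search can end at the first root
which lies in $(0,K)^n$ and respects the guessed order. Inequality (\ref{drift}) then holds automatically.

The same reasoning applies at finite maturity. Let $E=[0,T]\times\tilde E$, the first
component $t$ being the clock of Remark \ref{models}(i).

\begin{corollary}\label{finite}
Assume (H). Let $b:[0,T)\times\tilde E\to(0,K)$ be continuous, and let $f$ be a bounded
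Borel function on $(0,\infty)\times E$ with the following properties:
\begin{itemize}
\item[(i)] $f=(K-s)^+$ for $t=T$, and $f=K-s$ for $t<T$ and $s\le b$;
\item[(ii)] for $t<T$, the derivative $\partial_sf$ exists and is uniformly bounded;
\item[(iii)] from every starting point, $e^{-R}f(S,Y)$ is a martingale when stopped
at maturity or on first entry into $\{s\le b\}$, whichever comes first.
\end{itemize}
Then $f=V$, and $b(y)=\sup\{s:V(s,y)=K-s\}$ for $t<T$.
\end{corollary}
\begin{proof}
The set $D=\{t<T,\,s\le b\}\cup\{t=T,\,s<K\}$ contains its entry points, because its first part
is closed in $\{t<T\}$ and the process is frozen at $T$. By (i) and (iii), $f=v_D$.
By (i) and (ii), both (\ref{lip}) and $\delta(D)=0$ hold. Apply Theorem \ref{put}(i).
\end{proof}

Property (iii) is what It\^o's formula provides for a classical solution of the pricing
equation in $\{s>b\}$. So Corollary \ref{finite} gives uniqueness, among bounded solutions with
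bounded $\partial_sf$, for the free-boundary problems of regime switching models \cite{BE},
jump diffusions \cite{Ph,Ba} and the Heston model \cite{LT}. It does not ask for
$f\ge(K-s)^+$, for convexity of $f$, or for monotonicity of $b$.

A boundary computed numerically satisfies smooth fit only approximately. Under (M),
Theorem \ref{put}(ii) turns a bound on the residual into a bound on the loss, with a constant
which depends neither on the model nor on the dimension of $Y$. The residual in question
is that of the true payoff $v_D$ of the computed rule.

\subsection{Interactive Volatility}
Some condition like (H) or (M) is needed in Theorem \ref{put}. The following example
is built on the disconnected continuation region found in \cite[Theorem 1.6(iv)]{AZ}.

\begin{example}\rm
Let $K=1$ and $1/2<s_0<16/27$, and let the trend of $S$ equal the constant discount rate $\alpha$.
In state $Y=0$ the squared volatility is $\alpha$. When the price first equals $s_0$,
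coming from either side, $Y$ jumps to $1$ and the squared volatility is $2\alpha$ from then on.
The state $(s_0,0)$ is identified with $(s_0,1)$.

The pricing equation is solved by $s$ and $s^{-2}$ in state $0$, and by $s$ and $s^{-1}$ in state $1$.
In state $1$, exercising on $(0,1/2]$ has payoff $1/(4s)$ for $s\ge1/2$, and satisfies smooth fit.
In state $0$, the solution
\[
f_a(s)=\frac13\left(\frac{2s}{a}+\frac{a^2}{s^2}\right)-s
\]
has $f_a(a)=1-a$ and $f_a'(a)=-1$. Now $f_{s_0}(s_0)=1-s_0<1/(4s_0)$, whereas
$f_a(s_0)\to\infty$ as $a\downarrow0$. So we can choose $a\in(0,s_0)$ with $f_a(s_0)=1/(4s_0)$.
Let $D$ have the sections $D_0=(0,a]$ and $D_1=(0,1/2]$. Then
\[
v_D(s,0)=\begin{cases}
1-s&:\quad s\in(0,a]\\
f_a(s)&:\quad s\in(a,s_0]\\
s_0/(4s^2)&:\quad s\in(s_0,\infty).
\end{cases}
\]
The set $D$ is closed and contains all small prices, its payoff is Lipschitz, and $\delta(D)=0$.
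But it is not optimal, since
\[
v_D(2/3,0)=9s_0/16<1/3\le V(2/3,0).
\]
\end{example}

Theorem \ref{put}(i) still applies to interactive models if all strikes are treated together.
Given any model $(S,Y)$, regard the pair $(S,Y)$ as the factor, and take
$\hat S_t=\hat S_0S_t/S_0$ as the price. The enlarged model satisfies (H).
An exercise set for it is a family of exercise sets for the original model, one for each
strike $KS_0/\hat S_0$. Smooth fit in $\hat S$ then means smooth fit with respect to the strike,
throughout this family.

\section*{Appendix}
We show that $f_i=V(\cdot,i)$ solves (\ref{fbp}), without restricting the drifts.

By scale invariance, $V(\cdot,i)$ is a supremum of convex functions. It is therefore convex
and continuous. It is bounded by $K$, and it is positive because $\sigma_i>0$.

Choose $\gamma>0$ so small that $\frac12\sigma_i^2\gamma(\gamma+1)-\mu_i\gamma\le\alpha_i$
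for all $i$. Then $e^{-R}S^{-\gamma}$ is a supermartingale. Hence $V$ is dominated by the
multiple of $s^{-\gamma}$ which is tangent to $K-s$, and $V(s,i)=K-s$ at the point of tangency.
The put corresponds to the gain $g(x)=K(1-e^{-x})^+$, which satisfies (a).
So, by Theorem \ref{gains}(b),
\[
\{s>0:V(s,i)=(K-s)^+\}=(0,b_i],\quad\mbox{for some $b_i\in(0,K)$}.
\]

For a Feller process with bounded continuous gain, continuous value function, and discount
rate bounded away from zero, it is optimal to stop on first entry into the set where value
and gain agree; see \cite[Section 2]{PS}. Thus $i\mapsto\log(K/b_i)$ is an optimal boundary.
Every state is regular, since $\sigma_i>0$. By Theorem \ref{gains}(c),
$V(\cdot,i)$ is differentiable at $b_i$.

Now take a compact subinterval of $(b_i,\infty)$, and stop at the first jump of $Y$ or the first
exit from this interval. This represents $V(\cdot,i)$ as the Feynman--Kac solution of a Dirichlet
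problem for the $i$th differential equation in (\ref{fbp}), with the continuous source term
$\sum_{j\ne i}q_{ij}V(\cdot,j)$. So $V(\cdot,i)$ is $C^2$ on $(b_i,\infty)$ and solves this equation.
Being convex and differentiable everywhere, it is $C^1$ on $(0,\infty)$.\qed

\end{document}
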